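# A Threshold at Factor Three for $W_p$ Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating the $W_\infty$ distance within a small factor is as hard as finding a perfect matching. We ask for the largest factor at which this stays true, and show that the reduction stops at 3. In any metric space, a 3-approximate $W_\infty$ transport plan can be computed in polylogarithmically many passes over the distance matrix with $\tilde O(n)$ space. It can also be computed in polylogarithmic depth with $\tilde O(n^2)$ work. Any smaller factor would give the same bounds for exact bipartite perfect matching. For every finite $p$, we use $\tilde O(1/\theta)$ passes to find a plan whose $p$-th power cost is within a factor $1+\theta(3^p-1)$ of optimal. This is exactly what a $(1-\theta)$-approximate matching guarantees when all distances between the two supports are 1 or 3. None of the resource bounds depends on $p$ or on the spread.

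## 1 Introduction

Consider two probability distributions $\mu\ne\nu$ on a metric space $(X,\mathsf d)$. Their supports $A$ and $B$ have at most $n$ points each, and all masses are multiples of $1/U$. A *transport plan* is a function $\sigma:A\times B\to\mathbb R_{\ge0}$ with marginals $\mu$ and $\nu$. Its cost is

$$w_p(\sigma)=\Big(\sum_{a,b}\sigma(a,b)\,\mathsf d(a,b)^p\Big)^{1/p},\qquad w_\infty(\sigma)=\max_{\sigma(a,b)>0}\mathsf d(a,b).$$

The minimum cost is denoted by $W_p$.

Agarwal, Chubet, Raghvendra and Yao [1] compute a $(4+\varepsilon)$-approximate plan in quadratic time for all $p\in[1,\infty]$. They also show that a factor below 2 for $W_\infty$ solves bipartite perfect matching. Lengthening the non-edges in their metric raises this gap to 3, as in the hardness of $k$-supplier [17]. Could a better metric raise it to 5, or to every constant? This is plausible, because approximate matchings seem useless for $W_\infty$: a single leftover pair can be arbitrarily far apart. We therefore ask:

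> *At which approximation factor does $W_p$ stop being as hard as exact matching?*

In sequential time only lower-order factors are at stake, since minimum-cost flow takes almost-linear time [11]. We study the question in the streaming and parallel models. There the known bounds are polylogarithmic for approximate matching and polynomial for exact matching.

**Related work.** The clustering of [1] and the spanners of Andoni et al. [4] replace the metric by a sparse network that does not depend on the masses. Such a summary needs $\Omega(n^{3/2})$ bits for any factor below 5, and at near-linear size it cannot give a constant factor [25]. For $p=1$, transshipment algorithms avoid this barrier and give a $(1+\varepsilon)$-approximation in polylogarithmically many passes [7]. They rely on the triangle inequality for the cost, which $\mathsf d^p$ lacks.

A $(1-\theta)$-approximate matching takes $\tilde O(1/\theta)$ passes [3, 5, 6]. So does optimal transport with additive error $\theta$ times the largest cost [6]. Exact matching takes $n^{3/4+o(1)}$ passes with $\tilde O(n)$ space [6], or $\tilde O(\sqrt n)$ passes with $\tilde O(n^{3/2})$ space [10]. Even for directed reachability, which reduces to it, the current bound is $n^{1/3+o(1)}$ passes [18].

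In parallel, approximate maximum flow in undirected graphs with edge capacities takes polylogarithmic depth and near-linear work [2]. Our problem leads to capacities on vertices. For these, good oblivious routings do not exist [16], and Haeupler et al. [15] obtain $n^{o(1)}$ depth with almost-linear work. We know of no earlier constant-factor approximation of $W_\infty$ in general metrics with the resources of Theorem 1.1 or 1.2.

**Our results.** Let $\Lambda=\log(2nU/\theta)$, with $\theta=1$ when there is no accuracy parameter. The notation $\tilde O$ hides powers of $\Lambda$. "With high probability" means with failure probability $2^{-c\Lambda}$, for any desired constant $c$.

In the streaming model the masses are stored, and the triples $(a,b,\mathsf d(a,b))$ arrive in arbitrary order. A distance occupies one word, and comparisons involving $p$-th powers of distances are elementary operations. Our streaming algorithms run in polynomial time.

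**Theorem 1.1.** *With high probability, in any metric space:*

*(a) A plan with $w_\infty(\sigma)\le 3W_\infty$ can be computed in $\tilde O(1)$ passes and $\tilde O(n)$ space.*

*(b) For $p\in[1,\infty)$ and $\theta\in(0,1]$, a plan with*
$$w_p(\sigma)^p\le\big(1+\theta(3^p-1)\big)\,W_p^p$$
*can be computed in $\tilde O(1/\theta)$ passes and $\tilde O(n/\theta)$ space.*

*The hidden constants do not depend on $p$.*

Thus factor 3 costs polylogarithmically many passes for every $p$. A factor $C\in(1,3)$ costs $\tilde O\big((3^p-1)/(C^p-1)\big)$ passes.

**Theorem 1.2.** *Suppose $U\le n^{O(1)}$. On a PRAM with unit-cost real arithmetic, a plan with $w_\infty(\sigma)\le3W_\infty$ can be computed with high probability in $\tilde O(n^2)$ work and $\tilde O(1)$ depth.*

The next theorem shows that both guarantees match the simplest reduction.

**Theorem 1.3.** *The adjacency matrix of a bipartite graph $G$ with $n$ vertices per side can be recoded, entry by entry, as a transport instance of spread at most 3. If $G$ has a perfect matching, then:*

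*(a) every plan with $w_\infty(\sigma)<3W_\infty$ has a perfect matching of $G$ in its support;*

*(b) every plan satisfying the inequality of Theorem 1.1(b) has a matching of $G$ of size at least $(1-\theta)n$ in its support.*

Lowering the factor 3 in Theorem 1.1(a) or 1.2 would therefore decide perfect matching with the same resources. The same holds for removing $1/\theta$ from the bounds of Theorem 1.1(b), for any single $p$. As in [1], this optimality is conditional: we prove no lower bound for perfect matching itself.

**Overview.** We build a sparse undirected network, the *skeleton*, in which the capacity of each edge is charged to only one endpoint. Every matching can be routed in the skeleton with polylogarithmic congestion. This lets us find an approximate plan whose whole error can be routed there with small congestion. The uncharged endpoint of an edge may be badly overloaded, but a transport plan can skip it. After this skipping, the approximate plan and its correction split into walks of at most three edges.

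The link between $W_\infty$ and bounded flows goes back, in Euclidean space, to Laczkovich [21] and Sodin and Tsirelson [24].

## 2 Skeletons and Short Walks

Let $V$ be the disjoint union of $A$ and $B$, and let $N=|V|$. Write $m_v$ for the mass of $v$. Set $\xi_a=m_a$ on $A$ and $\xi_b=-m_b$ on $B$.

Fix a bipartite graph $G=(V,E)$ with edge costs $\kappa_e\in[\theta,2U]$. We assume it has no isolated vertices, since otherwise it supports no plan. A *flow* $f$ is a real vector on the edges, which are oriented from $A$ to $B$. Its vector of net outflows is $\partial f$, and $f(v)=\sum_{e\ni v}f_e$. For any edge prices $\ell$, let $\ell(f)=\sum_e\ell_e|f_e|$.

A *partial plan* is a flow $f\ge0$ with $f(v)\le m_v$ for all $v$. It is a *plan on $G$* if $\partial f=\xi$.

### 2.1 The skeleton

Let $H$ be a multigraph on $V$ whose edges are copies of edges of $G$, with the same costs. Each edge $h$ has a capacity $c_h>0$, and one of its endpoints is its *owner*. We call $H$ an *$\alpha$-skeleton* if it has the following two properties.

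* **(S1)** The edges owned by $v$ have total capacity at most $m_v$.
* **(S2)** For each $e\in E$ there is a randomly chosen walk $\Pi_e$ in $H$ between the endpoints of $e$, always of cost at most $\alpha\kappa_e$. For every partial plan $f$ and every edge $h$ of $H$,
$$\sum_e f_e\,\mathbb E[\text{number of traversals of }h\text{ by }\Pi_e]\le\alpha c_h .$$

The routes $\Pi_e$ are used only in the analysis.

**Lemma 2.1.** *With high probability, one can construct an $\alpha$-skeleton with $\alpha=O(\Lambda^4)$ and $\tilde O(n)$ edges. Its capacities are multiples of $1/U'$ for an integer $U'=\tilde O(nU)$. The construction takes $O(\Lambda^2)$ passes and $\tilde O(n)$ space, or $\tilde O(|E|)$ work and $\tilde O(1)$ depth.*

**Construction.** Split $E$ into $J=O(\Lambda)$ classes, within each of which the costs differ by a factor of at most 2. The classes are processed side by side, in rounds.

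In a round, let $\deg(u)$ count the remaining edges of the class at $u$. Call $u$ *active* if $\deg(u)>0$, and let $M$ be the total active mass. Set $\tau=\lceil256\ln N\rceil$ and $Q=\Theta(n\Lambda^2)$.

1. For each active $u$, let $s_u\ge1$ be the least power of two that is at least $Qm_u/M$. Draw $s_u$ remaining edges at $u$, uniformly and independently. Each copy $h$ gets owner $u$ and weight $\bar c_h=m_u/s_u$.
2. Let $P$ be the lazy random walk on this round's weighted sample. It stays put with probability $1/2$, and otherwise follows an incident edge chosen in proportion to its weight. Compute $Y=P^\tau\Xi$, with entrywise error at most $1/100$, where $\Xi$ has $\Theta(\Lambda)$ columns of independent standard Cauchy entries.
3. *Retire* every remaining edge $uv$ for which the median over $i$ of $|Y_{ui}-Y_{vi}|$ is at most $3/4$.

All edges retire within $R=O(\Lambda^2)$ rounds. The skeleton is the union of all samples, with $c_h=\bar c_h/(RJ)$. An edge retires only if the walks from its two endpoints end in overlapping distributions, and those walks provide its route. The proof is in Appendix B.1.

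### 2.2 From flows to plans

A *short plan* is a weighted collection of walks in $G$ from $A$ to $B$, each with one or three edges. We require that weight $m_a$ starts at each $a$ and that weight $m_b$ ends at each $b$. The endpoints of the walks then define a transport plan. Let $\kappa_{(1)}$ and $\kappa_{(3)}$ be the total weighted costs of the one-edge and three-edge walks.

**Lemma 2.2.** *Let $0\le\chi\le1/3$. Suppose $f\ge0$ is a flow on $G$, $g$ is a flow on $H$, and*
$$\partial f+\partial g=\xi,\qquad f(v)\le(1+\chi)m_v,\qquad |g_h|\le\chi c_h$$
*for all $v$ and $h$. Then there is a short plan with*
$$\kappa_{(1)}+\kappa_{(3)}=\kappa(f)+\kappa(g),\qquad \kappa_{(3)}\le\kappa(g)+4\chi\,\kappa(f).$$
*It can be computed in polylogarithmic depth, with work and space near-linear in the supports of $f$ and $g$.*

*Proof.* Regard every edge that carries flow as a weighted one-edge *piece*, directed along its flow. To *glue* at $x$ is to concatenate equal weights of pieces that end and start at $x$, splitting pieces as necessary. Gluing preserves net outflows and total cost.

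*Skipping non-owners.* At each vertex $x$, consider the incident edges of $g$ that $x$ does not own. Glue the entering ones to the leaving ones until one kind is exhausted. An edge is eligible at only one of its endpoints, so each new piece has exactly two edges. Its first edge is owned by its start, and its last edge by its end.

*Few pieces end in $A$.* Let $I(a)$ be the weight of the pieces that now end at $a\in A$. We claim that $I(a)\le2\chi m_a$. No piece of $f$ ends at $a$. There are two cases.

* If the entering kind was exhausted at $a$, every piece ending at $a$ does so along an edge owned by $a$. Then (S1) gives $I(a)\le\chi m_a$.
* Otherwise the leaving kind was exhausted. The weight starting at $a$ is then at most $f(a)+\chi m_a\le(1+2\chi)m_a$. This weight equals $m_a+I(a)$, which proves the claim.

Call a one-edge piece from $A$ to $B$ *forward*, and let $F(a)$ be the forward weight starting at $a$. All other pieces starting at $a$ have two edges, so they weigh at most $\chi m_a$ in total. Hence $F(a)\ge(1-\chi)m_a+I(a)$, and
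$$\frac{I(a)}{F(a)}\le\frac{2\chi}{1+\chi}\le\min\{2\chi,\tfrac12\}.$$
By symmetry the same bound holds for $I(b)/F(b)$. Here $I(b)$ is the weight starting at $b\in B$, and $F(b)$ is the forward weight ending there.

*Completing the walks.* From each forward piece $a\to b$, reserve a fraction $I(a)/F(a)$ for $a$ and a disjoint fraction $I(b)/F(b)$ for $b$. Append the pieces reserved for $a$ to those ending at $a$. Prepend the pieces reserved for $b$ to those starting at $b$.

A two-edge piece has both ends on one side, so it gains one edge. A one-edge piece from $B$ to $A$ gains two. No piece now ends in $A$ or starts in $B$, so we have a short plan. At most a $4\chi$ fraction of each $f_e$ was reserved, which gives the bound on $\kappa_{(3)}$.

There are three stages of gluing. Each merges two lists of prefix sums per vertex and multiplies the number of pieces by a constant. □

## 3 Algorithms for $W_p$

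### 3.1 A streaming algorithm

Theorem 1.1 follows from the next lemma and a search over the optimal cost.

**Lemma 3.1.** *Let $1/\theta\ge26$ be an integer and let $\lambda\ge1$. There is an algorithm that uses $\tilde O(1/\theta)$ passes over $E$ and $\tilde O(n/\theta)$ space. It either rejects or returns a short plan with*
$$\kappa_{(1)}+\lambda\kappa_{(3)}\le1+52\lambda\theta .$$
*If $G$ has a plan of cost at most $1+\theta$, then with high probability it does not reject.*

**The algorithm.** We sample edges by Clarkson's reweighting method [12], which Assadi [5] applied to streaming matching. Congestion is controlled by exponential prices, as in [14].

Construct an $\alpha$-skeleton $H$, with $|H|$ edges, and set
$$\lambda_0=\min\Big\{\lambda,\frac1{26\theta}\Big\},\qquad\beta=\lceil24\lambda_0\rceil,\qquad k=\lceil\log_2(3n^2)\rceil,$$
$$\zeta=\frac1{6k\alpha},\qquad T=\Big\lceil\frac{4k\alpha(2+\log_2|H|)}{\theta}\Big\rceil .$$
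Round $t=1,\dots,T$ produces flows $f^t$ and $g^t$ as follows.

1. Define prices on $H$ by
$$\omega_h^t=2^{\zeta\sum_{i<t}|g^i_h|/c_h},\qquad\Omega_t=\sum_h\omega^t_h,\qquad\ell_h^t=\frac{\omega_h^t}{c_h\Omega_t}.$$
Round them to $O(\Lambda)$-bit numbers $\tilde\ell^t_h\in[\ell^t_h,\ \ell^t_h+\theta/(4\alpha)]$.
2. Give weight $2^j$ to each edge of $G$ that was violated in $j$ earlier rounds. In one pass, draw a set $E_t$ of $\Theta(nT\Lambda)$ edges independently, in proportion to these weights.
3. Compute a basic optimal solution $(f^t,g^t)$ of
$$\begin{aligned}\text{minimize}\quad&\kappa(f)+\beta\big(\kappa(g)+\tilde\ell^t(g)\big)\\ \text{subject to}\quad&f\text{ is a partial plan supported on }E_t,\\&|g_h|\le\alpha c_h\text{ for all }h,\qquad\partial f+\partial g=\xi.\end{aligned}\tag{1}$$
Reject if (1) is infeasible.
4. Take an optimal dual solution. The dual constraint of a variable $f_{ab}$ has the form $z_a+z_b\le\kappa_{ab}$, where $z_v$ combines the multipliers of the two constraints at $v$. Store $z$. An edge $ab\in E$ is *violated* in this round if $z_a+z_b>\kappa_{ab}$.

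Let $\bar f$ and $\bar g$ be the averages over all rounds, and let $\chi=\max_h|\bar g_h|/c_h$. Reject unless
$$\kappa(\bar f)+\beta\kappa(\bar g)+\beta\chi/3\le1+\theta+\beta\theta.\tag{2}$$
If (2) holds, apply Lemma 2.2 to $\bar f$ and $\bar g$.

**Efficiency.** Program (1) is a minimum-cost flow problem with $\tilde O(n/\theta)$ arcs and $O(\Lambda)$-bit data. It can be solved in polynomial time and near-linear space. Each $f^t$ has $O(n)$ nonzero entries. The weight of a streamed edge is recomputed from the stored vectors $z$. This gives the stated bounds on passes and space.

**Correctness.** The following two lemmas are proved in Appendix B.2.

**Lemma 3.2.** *With high probability, no edge is violated in more than $k$ rounds.*

**Lemma 3.3.** *Suppose $G$ has a plan of cost at most $1+\theta$, and no edge is violated in more than $k$ rounds. Then (1) is always feasible and (2) holds.*

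*Proof of Lemma 3.1.* It remains to show that (2) yields the required plan. Since $\beta\le25\lambda_0$, the right side of (2) is at most $1+26\lambda_0\theta\le2$. Thus $\kappa(\bar f)\le2$ and $\chi\le6/\beta\le1/4$. Lemma 2.2 applies and gives
$$\kappa_{(1)}+\lambda_0\kappa_{(3)}\le\kappa(\bar f)+\lambda_0\kappa(\bar g)+8\lambda_0\chi\le1+26\lambda_0\theta .$$
If $\lambda=\lambda_0$ we are done. Otherwise the right side equals 2, and multiplying by $\lambda/\lambda_0$ gives $\kappa_{(1)}+\lambda\kappa_{(3)}\le52\lambda\theta$. □

*Proof of Theorem 1.1 for $p=\infty$.* To test a radius $r$, apply Lemma 3.1 to the graph of pairs at distance at most $r$. Use unit costs, $\theta=1/26$ and $\lambda=1$. A rejection implies $r<W_\infty$. A short plan has $w_\infty\le3r$ by the triangle inequality.

The candidate radii are the entries of the distance matrix. Maintain the largest rejected and the smallest accepted candidate, initially $-\infty$ and $+\infty$. In one pass, draw a uniformly random candidate strictly between them, and then test it. With probability at least $1/2$, this eliminates a quarter of the remaining candidates, whatever the answer. After $O(\Lambda)$ tests none remains, with high probability. The value $W_\infty$ is a candidate and exceeds every rejected value. So the smallest accepted radius is at most $W_\infty$. □

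*Proof of Theorem 1.1 for $p<\infty$.* Let $\theta'=1/\lceil28/\theta\rceil$. To test a value $\Gamma>0$, keep the pairs with $\mathsf d(a,b)^p\le U\Gamma$. Let $\kappa_{ab}$ be the least positive multiple of $\theta'$ that is at least $\mathsf d(a,b)^p/\Gamma$. Apply Lemma 3.1 with accuracy $\theta'$ and $\lambda=3^{p-1}$.

Some optimal plan has all its entries in $\frac1U\mathbb Z$. If $\Gamma\ge W_p^p$, this plan uses only retained pairs and has $\kappa$-cost at most $1+\theta'$. The test then accepts.

Since $(x+y+z)^p\le3^{p-1}(x^p+y^p+z^p)$, an accepted test returns a plan with
$$w_p(\sigma)^p\le\Gamma\big(\kappa_{(1)}+3^{p-1}\kappa_{(3)}\big)\le\Gamma\big(1+52\cdot3^{p-1}\theta'\big).$$

Let $D$ be the largest distance used by the optimal plan above. Then $D^p/U\le W_p^p\le D^p$. Hence one of the positive candidates
$$\mathsf d(a,b)^p(1+\theta')^{-j},\qquad0\le j\le\lceil\log_{1+\theta'}U\rceil,$$
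lies in $[W_p^p,(1+\theta')W_p^p]$. The random search from the previous proof finds an accepted $\Gamma\le(1+\theta')W_p^p$ in $O(\Lambda)$ tests. Finally,
$$(1+\theta')(1+52\cdot3^{p-1}\theta')\le1+55\cdot3^{p-1}\theta'\le1+\theta(3^p-1).\qquad\square$$

For uniform masses on sides of equal size, the support of a transport plan contains a perfect matching by Birkhoff's theorem. Lemma 3.1 therefore has a purely graph-theoretic consequence.

**Corollary 3.4.** *Suppose the edges of a bipartite graph $G$ with a perfect matching arrive in a stream. With high probability, in $\tilde O(1)$ passes and $\tilde O(n)$ space, one can find a bijection between the two sides that pairs only vertices at distance at most 3 in $G$.*

### 3.2 A parallel algorithm

Program (1) is an exact flow problem, so the parallel algorithm must avoid it. We use two known results. The *congestion* of a flow $g$ is $\max_h|g_h|/c_h$.

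**Congestion approximators** [2]. Consider a connected undirected graph with polynomially bounded capacities. For a vector $b$ with zero sum, let $\mathrm{opt}(b)$ be the least congestion of a flow with $\partial g=b$. With high probability, in near-linear work and polylogarithmic depth, one can construct a matrix $K_0$ such that
$$\|K_0b\|_\infty\le\mathrm{opt}(b)\le\gamma\|K_0b\|_\infty$$
for all such $b$, where $\gamma=\log^{O(1)}n$. Its rows are scaled indicators of the clusters of a hierarchical decomposition. So $K_0$ and $K_0^\top$ can be applied within the same bounds.

**Packing programs** [22]. A packing linear program can be solved within a factor of 2 in polylogarithmic depth, with work near-linear in its number of nonzero entries.

We combine these through a standard form of Blackwell approachability [9], proved in Appendix B.3.

**Lemma 3.5.** *Let $K$ be a matrix with $N'$ rows. Let $\mathcal F\ni0$ be a compact convex set of flows with $\|K\partial f\|_\infty\le\rho$ for all $f\in\mathcal F$. Suppose an oracle maximizes $\langle y,\partial f\rangle$ over $\mathcal F$ within a factor of 2, for any $y$. Given $b$ and $0<\delta\le\rho$, one can either certify that $b\notin\partial\mathcal F$, or find $f\in2\mathcal F$ with $\|K(b-\partial f)\|_\infty\le\delta$. This takes $O(\rho^2\delta^{-2}\log(2N'))$ oracle calls and products with $K$ and $K^\top$.*

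*Proof of Theorem 1.2.* We binary search over the sorted distances. Let $G$ be the graph of pairs within the current radius, with unit costs. It suffices to find a short plan, or to conclude that $G$ has no plan, in $\tilde O(|E|)$ work and $\tilde O(1)$ depth.

Construct a skeleton $H$. By (S2) it has the same components as $G$. If $\xi$ does not sum to zero on every component, there is no plan. Otherwise, join the components by temporary bridges of capacity 1 and construct $K_0$ for the resulting graph. Set $\delta=1/(15\gamma)$.

*An approximate plan.* Let $K$ consist of the rows of $K_0$ and of $\mathrm{diag}(1/m_v)$. Let $\mathcal F$ be the set of partial plans. By (S2), $\|K\partial f\|_\infty\le\alpha$ on $\mathcal F$. The oracle is a packing program on the edges with $y_a>y_b$. Apply Lemma 3.5 to $b=\xi$. Either there is no plan, or we obtain $f\ge0$ with
$$f(v)\le(1+\delta)m_v\ \text{ for all }v,\qquad\|K_0(\xi-\partial f)\|_\infty\le\delta .$$

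*Routing the error.* We follow Sherman [23]. Suppose the current error $b$ satisfies $\|K_0b\|_\infty\le\delta'$. Then it can be routed with congestion $\gamma\delta'$. Apply Lemma 3.5 with $K=K_0$, with accuracy $\delta'/2$, and with $\mathcal F$ the flows of congestion at most $\rho=\gamma\delta'$. The oracle just chooses a sign on each edge. We obtain a flow of congestion at most $2\gamma\delta'$, and the bound on the error halves.

Starting from $\delta'=\delta$, repeat this $O(\log n)$ times. The flows have total congestion at most $4\gamma\delta$. All capacities are polynomially related, so the remaining error can be routed on any spanning tree with congestion at most $\gamma\delta$.

The sum $g$ of these flows satisfies $\partial g=\xi-\partial f$ and has congestion at most $5\gamma\delta=1/3$. It vanishes on the bridges, because $\xi-\partial f$ sums to zero on each component of $H$. Lemma 2.2 with $\chi=1/3$ now gives a short plan. □

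## 4 Conclusion

Below factor 3, approximating $W_\infty$ is at least as hard as exact bipartite perfect matching. From factor 3 onward, approximate undirected flows suffice. Appendix A shows that some flow computation is needed at every constant factor.

Since $W_\infty\le U^{1/p}W_p$, Theorem 1.2 also gives a $3U^{1/p}$-approximation of $W_p$. We have not proved a parallel version of the full trade-off in Theorem 1.1(b).

## A Conditional Hardness on Both Sides of the Threshold

We begin with factors below 3. The construction changes one distance value in the reduction of [1].

*Proof of Theorem 1.3.* Let $A$ and $B$ be the sides of $G$, with uniform masses. Set $\mathsf d(a,b)=1$ if $ab$ is an edge, and $\mathsf d(a,b)=3$ otherwise. Distinct points on the same side are at distance 2. Every triangle has a side of length 2 and all sides in $[1,3]$, so the triangle inequality holds.

If $G$ has a perfect matching, then $W_p=1$ for every $p$. Suppose a plan $\sigma$ places mass $x$ on non-edges. The restriction of $n\sigma$ to the edges is a fractional matching of size $(1-x)n$. By bipartite integrality, its support contains a matching at least that large.

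If $w_\infty(\sigma)<3$, then $x=0$. For finite $p$ we have $w_p(\sigma)^p=1+x(3^p-1)$, so the inequality of Theorem 1.1(b) says exactly that $x\le\theta$. □

If $G$ has no perfect matching, every plan has $x\ge1/n$. So the cost of the returned plan alone decides whether one exists, in case (a) and in case (b) with $\theta<1/n$.

Next we show that every constant factor is at least as hard as approximating an undirected maximum flow.

**Lemma A.1.** *Consider a connected undirected network with $\bar m$ edges, integer capacities and terminals $s,t$. Let $C$ and $F$ be positive integers. There is a transport instance on an unweighted graph with $O(C\bar m)$ edges such that $W_\infty\le1$ if the maximum flow is at least $F$, and $W_\infty>C$ if it is less than $F/C$.*

*Proof.* Subdivide each edge by $C$ new points. In both $\mu$ and $\nu$, give each new point the capacity of its edge as mass, and give each original vertex its total incident capacity. Add $F$ to $\mu(s)$ and to $\nu(t)$. Normalizing the masses does not affect $W_\infty$.

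Suppose a flow of value $F$ exists. Let each point send its outgoing flow to its neighbors and keep the rest of its mass. This is a plan with $w_\infty\le1$.

Now suppose a cut $S$, with $s\in S$ and $t\notin S$, has capacity below $F/C$. Let $S'$ consist of $S$ and the new points on edges inside $S$. Then $\mu(S')=\nu(S')+F$. The only other points within distance $C$ of $S'$ are the new points on cut edges, and their $\nu$-mass is below $F$. So some mass must travel farther than $C$. □

## B Deferred Proofs

### B.1 Proofs for Section 2.1

The analysis uses the known fact that the entropy growth of a random walk controls the distance between walks from adjacent vertices [8, 13]. Entropy plays a similar role in the cut-matching game of [20].

*Proof of Lemma 2.1.* Fix a class and a round. Let $\pi_u$ be the weighted degree of $u$ in the sample. Then $\pi$ is stationary for $P$, its total is $2M$, and $\pi_u\ge m_u$ for every active $u$. Write $P^t_u$ for row $u$ of $P^t$, and let $D_t(uv)=\|P^t_u-P^t_v\|_1$.

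*The retirement test.* The entries of $(P^\tau_u-P^\tau_v)\Xi$ are independent Cauchy variables of scale $D_\tau(uv)$. With high probability, for all pairs, the median of their absolute values is within a factor $1\pm0.1$ of $D_\tau(uv)$ [19]. Allowing for the error in $Y$, we get
$$D_\tau(e)\le\tfrac12\ \Longrightarrow\ e\text{ retires}\ \Longrightarrow\ D_\tau(e)\le1.\tag{3}$$
With high probability all entries of $\Xi$ are at most $2^{O(\Lambda)}$ in absolute value. As $P$ is stochastic, rounding errors accumulate only additively. So $O(\Lambda)$ bits per entry of $Y$ suffice.

*Most sampled edges retire.* Let $S_t=\sum_u\pi_u\,\mathrm{Ent}(P^t_u)$, where $\mathrm{Ent}$ is Shannon entropy in nats. Then $0\le S_t\le2M\ln N$. Since $P^{t+1}_u=\sum_vP(u,v)P^t_v$ and $\pi$ is stationary, Pinsker's inequality gives
$$S_{t+1}-S_t=\sum_{u,v}\pi_uP(u,v)\,\mathrm{KL}\big(P^t_v\,\|\,P^{t+1}_u\big)\ge\frac12\sum_{u,v}\pi_uP(u,v)\,\|P^t_v-P^{t+1}_u\|_1^2.$$
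Distribute the term $v=u$ over the sampled edges at $u$. The last expression becomes
$$\frac12\sum_u\sum_{h=uv}\frac{\bar c_h}2\Big(\|P^t_v-P^{t+1}_u\|_1^2+\|P^t_u-P^{t+1}_u\|_1^2\Big)\ge\frac14\sum_h\bar c_hD_t(h)^2 .$$
The quantity $D_t(h)$ is non-increasing in $t$. Summing over $t<\tau$ therefore gives
$$\sum_h\bar c_hD_\tau(h)^2\le\frac{8M\ln N}{\tau}\le\frac M{32}.$$
By (3), the sampled edges that do not retire weigh at most $M/8$ in total.

*The sample is representative.* Fix a set $Z$ of remaining edges. The sampled weight in $Z$ is a sum of independent terms with mean $\sum_um_u\deg_Z(u)/\deg(u)$, where $u$ ranges over the active vertices. We have $\bar c_h\le M/Q$ and $\sum_h\bar c_h=M$. By Hoeffding's inequality, the sampled weight falls more than $M/8$ below its mean with probability at most $e^{-Q/32}$.

The set of surviving edges is determined by the table $Y$, which takes one of $2^{O(n\Lambda^2)}$ values. For a large enough constant in $Q$, a union bound covers all of them. So with high probability, the degrees $\deg'$ after the round satisfy
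$$\sum_um_u\frac{\deg'(u)}{\deg(u)}\le\frac M4 .$$
In particular, vertices of total mass at least $M/2$ have $\deg'(u)\le\deg(u)/2$.

*The number of rounds.* Let $\Psi=\sum_um_u\log_2(2\deg(u))$, again over the active vertices. A round lowers $\Psi$ by at least $M/2$, while $\Psi\le M\log_2(2N)$. So each round multiplies $\Psi$ by at most $1-1/(2\log_2(2N))$. Initially $\Psi\le2\log_2(2N)$, and $\Psi\ge1/U$ as long as an edge remains. Hence $R=O(\Lambda^2)$ rounds suffice.

*Property (S1).* A vertex $u$ owns weight at most $m_u$ in each of at most $RJ$ samples. The capacities are these weights divided by $RJ$.

*Property (S2).* Suppose $e=uv$ retires in the present round. Let $q$ be the coordinatewise minimum of $P^\tau_u$ and $P^\tau_v$. By (3), $\|q\|_1=1-D_\tau(e)/2\ge1/2$.

Choose a vertex $x$ with probability $q(x)/\|q\|_1$. Take $\tau$-step walks from $u$ and from $v$, each conditioned to end at $x$, and join them to form $\Pi_e$. This route has at most $2\tau$ edges, all from the class of $e$. Its cost is thus at most $4\tau\kappa_e$.

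Consider a trajectory from $u$ that ends at $x$. Its probability of being chosen equals its probability under $P$ multiplied by
$$\frac{q(x)}{\|q\|_1\,P^\tau_u(x)}\le2 .$$
The same holds from $v$. A partial plan has $f(u)\le m_u\le\pi_u$ at every active vertex. So the load that the routes of this round put on an edge $h$ is at most twice the load of $\tau$-step walks started from the measure $\pi$. Each step of those walks loads $h$ by exactly $\bar c_h$. The total is at most $2\tau\bar c_h=2\tau RJc_h$.

Routes from other rounds and classes do not use $h$. Hence (S2) holds with $\alpha=4\tau RJ=O(\Lambda^4)$.

*Resources.* Each round samples at most $N+2Q$ edges per class. Every $s_u$ is a power of two and at most $2Q$, so the capacities have a common denominator of size $\tilde O(nU)$. The stored tables $Y$ determine which streamed edges remain, so a round takes $O(1)$ passes. In parallel, a round consists of sampling, $\tau$ sparse matrix products, and one median per edge. □

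### B.2 Proofs for Section 3.1

*Proof of Lemma 3.2.* The violated set is determined by $z\in\mathbb R^N$ through at most $n^2$ affine inequalities. So there are at most $(n^2+1)^{N+1}$ possible violated sets.

A fixed set that holds more than a $1/T$ fraction of the weight is missed by the sample with probability $e^{-\Omega(n\Lambda)}$. The true violated set is always missed, because $z$ is dual feasible for $E_t$. By a union bound, with high probability it holds at most a $1/T$ fraction of the weight in every round.

The final total weight is then at most $n^2(1+1/T)^T\le3n^2$. An edge violated $j$ times has weight $2^j$, so $j\le k$. □

*Proof of Lemma 3.3.* Let $\sigma^*$ be a plan on $G$ of cost at most $1+\theta\le2$. Routing all of it along the $\Pi_e$ shows that (1) is feasible.

*One round.* Let $Z_t$ be the set of edges violated in round $t$. Adding all edges outside $Z_t$ to $E_t$ keeps the dual solution feasible, so it does not change the optimal value of (1).

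The enlarged program has the following solution: keep $\sigma^*$ outside $Z_t$, and send $\sigma^*_e$ along the expected route $\Pi_e$ for each $e\in Z_t$. It is feasible by (S2). Every feasible $g$ has $\sum_h|g_h|\le2\alpha$ by (S1), so rounding the prices adds at most $\theta/2$ to $\ell^t(g)$. Therefore
$$\kappa(f^t)+\beta\kappa(g^t)+\beta\ell^t(g^t)\le1+\theta+\frac{\beta\theta}2+\beta\sum_{e\in Z_t}\sigma^*_e\,\mathbb E\big[\kappa(\Pi_e)+\ell^t(\Pi_e)\big].\tag{4}$$

*Growth of the prices.* Let $L=\sum_t\ell^t(g^t)$. We have $\zeta|g^t_h|/c_h\le1$, and $2^x\le1+x$ on $[0,1]$. Hence $\Omega_{t+1}\le\Omega_t\big(1+\zeta\ell^t(g^t)\big)$, and
$$\log_2(\Omega_{T+1}/\Omega_1)\le\tfrac32\zeta L.\tag{5}$$
Also $\Omega_1=|H|$ and $\Omega_{T+1}\ge2^{\zeta T\chi}$. Together with (5), this gives
$$\frac L2\ge\frac{T\chi}3-2k\alpha\log_2|H|.\tag{6}$$

*Summing the detours.* Each edge lies in at most $k$ of the sets $Z_t$. By (S2),
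$$\sum_t\sum_{e\in Z_t}\sigma_e^*\,\mathbb E\,\kappa(\Pi_e)\le k\alpha\,\kappa(\sigma^*)\le2k\alpha .$$

For the price terms, group the rounds by the value of $\lfloor\log_2(\Omega_t/\Omega_1)\rfloor$. By (5) there are at most $1+\frac32\zeta L$ groups. The weights $\omega_h^t$ never decrease, so $\ell^t\le2\ell^{t^*}$ whenever $t^*$ is the last round in the group of $t$. By (S2),
$$\sum_e\sigma_e^*\,\mathbb E\,\ell^{t^*}(\Pi_e)\le\alpha\sum_hc_h\ell^{t^*}_h=\alpha .$$
Each group thus contributes at most $2k\alpha$, and
$$\sum_t\sum_{e\in Z_t}\sigma_e^*\,\mathbb E\,\ell^t(\Pi_e)\le2k\alpha\big(1+\tfrac32\zeta L\big)=2k\alpha+\frac L2 .$$

Average (4) over $t$, and use the convexity of $\kappa(\cdot)$. This gives
$$\kappa(\bar f)+\beta\kappa(\bar g)+\frac{\beta L}{2T}\le1+\theta+\frac{\beta\theta}2+\frac{4\beta k\alpha}T .$$
Substituting (6) and the value of $T$, we obtain
$$\kappa(\bar f)+\beta\kappa(\bar g)+\frac{\beta\chi}3\le1+\theta+\frac{\beta\theta}2+\frac{2\beta k\alpha(2+\log_2|H|)}T\le1+\theta+\beta\theta.\qquad\square$$

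### B.3 Proofs for Section 3.2

*Proof of Lemma 3.5.* If $\|Kb\|_\infty>\rho$, then $b\notin\partial\mathcal F$. Otherwise set
$$\eta=\frac{\delta}{18\rho^2},\qquad T=\Big\lceil\frac{36\rho^2\ln(2N')}{\delta^2}\Big\rceil,\qquad x_0=0 .$$

In step $t=0,\dots,T-1$, call the oracle with $y=K^\top\sinh(\eta x_t)$ to obtain $f_t$. If $\langle y,b\rangle>2\langle y,\partial f_t\rangle$, then $y$ separates $b$ from $\partial\mathcal F$, and we stop. Otherwise let
$$x_{t+1}=x_t+K(b-2\partial f_t).$$
Each coordinate changes by at most $3\rho$, and $3\eta\rho\le1$.

Let $\Phi_t=\sum_i\cosh(\eta x_{t,i})$. For $|v|\le1$ we have $\cosh(u+v)\le(1+v^2)\cosh u+v\sinh u$. Hence
$$\Phi_{t+1}\le(1+9\eta^2\rho^2)\Phi_t+\eta\langle y,b-2\partial f_t\rangle\le(1+9\eta^2\rho^2)\Phi_t .$$
Since $\Phi_0=N'$, it follows that
$$\frac{\|x_T\|_\infty}T\le\frac{\ln(2N')}{\eta T}+9\eta\rho^2\le\delta .$$
The flow $f=\frac2T\sum_tf_t$ lies in $2\mathcal F$ and satisfies $K(b-\partial f)=x_T/T$. □
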